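# SEQUENTIAL STOCHASTIC ASSIGNMENT WITH TWO-POINT RANDOM SUCCESS RATES IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sequential stochastic assignment problem (SSAP), $n$ workers are matched one at a time with $n$ tasks of random value. If the success rates of the workers are fixed, a table of $O(n^2)$ breakpoints gives an optimal policy. We consider the version in which each rate is redrawn independently at every arrival from a distribution specific to the worker. We prove that this problem is PSPACE-complete when each rate takes at most two values and the task distribution is part of the input. It is also PSPACE-complete when each rate takes at most three values and all tasks have the same value. Both results hold for data written in unary and for approximation with inverse-polynomial error. Consequently, unless the polynomial hierarchy collapses, optimal policies cannot be represented by circuits or breakpoint tables of polynomial size.

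*Keywords:* Sequential stochastic assignment; optimal policy; computational complexity; online matching

2020 Mathematics Subject Classification: Primary 90C40; Secondary 68Q17

## 1. Introduction

In the sequential stochastic assignment problem (SSAP) of Derman *et al.* [5], tasks with independent and identically distributed (i.i.d.) values $X_1,\dots,X_n$ arrive one at a time. Each must be given at once to one of $n$ workers, who is then used up. A worker with success rate $p_i$ earns $p_ix$ on a task of value $x$, and the aim is to maximize the expected total reward. Although there are $2^n$ possible sets of remaining workers, the problem is solved by the breakpoints

$$a_{i,n+1}=\mathbb E[(X\vee a_{i-1,n})\wedge a_{i,n}],\qquad a_{0,n}=-\infty,\quad a_{n,n}=+\infty. \tag{1}$$

When $n$ workers remain, a task with value in $(a_{i-1,n},a_{i,n}]$ goes to the worker with the $i$th smallest rate.

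This structure has survived many changes to the model. Albright [1] allowed random arrival times, Righter [14] random deadlines, and Kennedy [9] dependent task values. The model has been applied to aviation security [11] and kidney allocation [18]. Khatibi *et al.* [10] treated rates that are random but constant in time. In a related model with independent zero–one eligibilities, Ross and Wu [16] showed that a priority rule is optimal.

Baharian *et al.* [3] let the rates take new random values at each arrival. They obtained policies for exchangeable rates, for ordered martingale rates, and for a single class of nonzero workers. In their model III each worker has its own distribution. They solved that model for two workers, with or without a third worker of value zero, but found no pattern leading from $n$ workers to $n+1$. This left open whether model III has any counterpart of (1).

In this paper we show that, under standard complexity assumptions, it has none. With one possible rate per worker, (1) solves the problem in polynomial time for every task distribution. With two possible rates per worker, and the task distribution again part of the input, the problem is PSPACE-complete (Theorem 1). With three, it is PSPACE-complete even when all tasks have the same value (Theorem 2). Hardness persists for small inverse-polynomial errors. Moreover, unless the polynomial hierarchy collapses, no table of polynomial size describes an optimal policy, however much time is spent preparing it (Corollary 2).

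The closest earlier results concern online matching. Papadimitriou *et al.* [13] and Braverman *et al.* [4] proved PSPACE-hardness of approximation within some constant factor when arrivals with different distributions come in a fixed order. Teng and Yang [19] proved APX-hardness for i.i.d. arrivals drawn from a list of types. All these reductions use the joint distribution of the weights of an arrival to tie specified workers together. In model III every period has the same law and the rates are mutually independent, so neither the arrival order nor the correlations are available. Theorem 2 gives PSPACE-hardness of online matching with i.i.d. arrivals and independent weights (Corollary 1). Unlike [4], [13], and [19], we do not claim hardness at a constant error.

Following [12] and [13], we reduce from a game against nature. As in [13] and [19], a binary variable is stored as the surviving member of a pair of workers, and rare events supply the payoffs. The main difficulty is to make a stationary system play the moves in the right order. We give each worker a small chance of a very high rate. The loss from simultaneous high rates then acts as a quadratic holding cost, which forces a V-shaped schedule like those in waiting time variance minimization [6].

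Section 2 defines the models and proves the results. Section 3 contains concluding remarks and open problems.

## 2. Model description

There are $n$ workers and $n$ periods. In period $t$ the decision maker observes a task value $X_t\sim G$ and the rates $p_t(i)\sim F_i$, chooses an unused worker $i$, and earns $X_tp_t(i)$. All these random variables are independent. The distributions have finite support in $[0,1]$ and are given by rational values and probabilities. The optimal expected reward from a set $S$ of workers satisfies

$$V(S)=\mathbb E\Big[\max_{i\in S}\{Xp(i)+V(S\setminus i)\}\Big],\qquad V(\varnothing)=0. \tag{2}$$

Write $V^*=V(\{1,\dots,n\})$. We study two special cases.

A. Each $F_i$ has at most two atoms, and $G$ is arbitrary.

B. Each $F_i$ has at most three atoms, and $X\equiv1$.

Deciding whether $V^*\ge v$ is in PSPACE. Indeed, (2) can be evaluated by a recursion of depth $n$ that enumerates the outcomes at each level. If $D_0$ is the product of the denominators in the input, then $V(S)$ is a multiple of $D_0^{-|S|-1}$, so all numbers have polynomial length.

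Call a model *hard* if, for every language $\mathcal L$ in PSPACE, a polynomial-time algorithm maps each word $x$ to an instance of the model, a rational $v$, and a power of two $D$, such that

- $D$ is bounded by a polynomial in $|x|$;
- all values and probabilities in the instance are multiples of $1/D$;
- $V^*\ge v+1/D$ if $x\in\mathcal L$, and $V^*\le v-1/D$ otherwise.

From now on, $O(y)$ denotes a quantity bounded in absolute value by $y$ times a fixed polynomial in $|x|$. The polynomial does not depend on the small parameters $\delta$ and $\eta$ introduced below. For numbers or functions $h_i$ we write $h(S)=\sum_{i\in S}h_i$.

### 2.1. An auxiliary game

In a *sign game*, signs $z_1,\dots,z_m\in\{-1,1\}$ are set in order. Those with index in a set $\mathcal N$ are independent fair coin tosses. The others are chosen by a player who sees the past and maximizes the expectation of a payoff $Q(z)$. Denote the maximum by $\operatorname{val}$.

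**Lemma 1.** *For every $\mathcal L$ in PSPACE, one can map a word $x$ in polynomial time to an integer $v_1$ and a sign game with payoff*

$$Q(z)=\sum_{j<l}J_{jl}z_jz_l,$$

*where the $J_{jl}$ are polynomially bounded integers, such that $\operatorname{val}\ge v_1+1$ if $x\in\mathcal L$ and $\operatorname{val}\le v_1-1$ otherwise.*

*Proof.* By [17] and [8], $\mathcal L$ has a public-coin interactive proof. Thus one can construct in polynomial time a circuit of NAND gates whose input bits are set in order, some by fair coins and the rest by a player, such that the largest attainable probability of output 1 is at least $\frac23$ if $x\in\mathcal L$ and at most $\frac13$ otherwise.

After the inputs, let the player choose one bit for each gate. To a gate with input bits $a,b$ and output bit $1-d$, attach Rosenberg's penalty [15] $ab-2ad-2bd+3d$. This is 0 if $d=ab$ and at least 1 otherwise. Let the payoff be the output bit of the circuit minus all penalties. An incorrect evaluation earns at most 0, so correct evaluation is optimal.

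Write each bit as $(1+z)/2$ and multiply the payoff by 12. This gives a quadratic payoff with integer coefficients, and a value that is at least 8 or at most 4. Subtract the constant term, and let $v_1$ be 6 minus that term. Finally, multiply each linear term by a new sign that the player chooses first. Reversing all signs preserves the new payoff and the law of the coins, so the value is unchanged. □

Coin tosses can be replaced by incentives. Suppose that the player chooses every sign, but that before choosing $z_j$ with $j\in\mathcal N$ the player sees a fair sign $\varepsilon_j$ and is paid an additional $\sigma\varepsilon_jz_j$. If $|y_+-y_-|\le2\sigma$, then

$$\mathbb E[\max\{\sigma\varepsilon_j+y_+,\,-\sigma\varepsilon_j+y_-\}]=\sigma+\tfrac12(y_++y_-).$$

By backward induction, for any payoff with $|Q|\le\sigma$, quadratic or not, the modified game has value

$$\sigma|\mathcal N|+\operatorname{val}. \tag{3}$$

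**Lemma 2.** *Suppose that from each game of Lemma 1 one can construct in polynomial time an instance of model A (or B) and rationals $v_0$ and $\gamma>0$, with $1/\gamma$ polynomially bounded, such that*

$$|V^*-v_0-\gamma\operatorname{val}|\le\gamma/2. \tag{4}$$

*Here the rates may be any polynomially bounded rationals, and in model A the task values may be any polynomially bounded nonnegative rationals. Then the model is hard.*

*Proof.* Adding $c$ to all rates adds $cn\mathbb E[X]$ to $V^*$. Scaling the rates or the task values scales $V^*$. We may therefore bring all values into $[0,1]$ while preserving the hypotheses.

Round every value to a multiple of $1/D$. In each distribution, round all probabilities but one down to multiples of $1/D$, and give the remainder to the last atom. If there are $n'$ atoms in total, the joint law of the atoms selected in a period changes by at most $n'/D$ in total variation. Each reward changes by at most $2/D$. Since the maximum in (2) lies in $[0,n]$, induction shows that $V^*$ changes by at most $n(2+nn')/D$. Take $D$ to be a polynomially bounded power of two for which this is at most $\gamma/4$, and put $v=v_0+\gamma v_1$. □

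### 2.2. Model A

The following theorem shows that a second possible value for each rate is enough to make the SSAP intractable.

**Theorem 1.** *Model A is hard. In particular, deciding whether $V^*\ge v$ in model A is PSPACE-complete, even if the values and probabilities are written in unary.*

*Proof.* Fix a game from Lemma 1, with $m$ signs. We first construct a deterministic scheduling problem whose optimal schedules correspond to sign vectors. We then build an instance in which this problem is the first-order term of $V^*$. Finally, we choose $G$ so that the second-order term is the value of the game.

*Step 1: a scheduling problem.* Put $k_0=3m$, $k=k_0^2$, $U=k_0^4$, and $n=2k$. Workers $2r-1$ and $2r$ form *pair* $r$. A vector $s\in\{-1,1\}^k$ designates a *kept* worker in each pair, namely $2r-1$ if $s_r=1$ and $2r$ if $s_r=-1$. The *regular schedule* $s$ uses the kept worker of pair $r$ in period $n+1-r$, and its partner in period $r$.

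Let $R_M(s)$ be the set of the last $M$ workers in this schedule, and call such sets *regular*. Write $b=b(M)=\min\{M,n-M\}$. Then $R_M(s)$ consists of the kept workers of pairs $1,\dots,b$ and, if $M>k$, both workers of every later pair.

Let $(d_1,\dots,d_{k_0})$ consist of $m$ copies of $(1,2,1)$, and let $d_r=0$ for $r>k_0$. For $0<\delta\le\frac18$, define

$$u_{2r-1}=U-r+\delta d_r,\qquad u_{2r}=U-r-\delta d_r,\qquad \omega_a=u_a-u_{a+1},$$

with $u_{n+1}=0$. Then $\omega_{2r-1}=2\delta d_r$, and $\omega_{2r}=1-\delta(d_r+d_{r+1})\ge\frac12$ for $r<k$. Let $N_S(a)=|S\cap\{1,\dots,a\}|$ and $\lambda_i=\frac12\sum_{a=i}^n(a-1)\omega_a$, and set

$$C(S)=\frac12\sum_{a=1}^n\omega_aN_S(a)\big(N_S(a)-a\big)=\sum_{\substack{i,j\in S\\ i<j}}u_j-\lambda(S). \tag{5}$$

The second equality follows from $\sum_a\omega_aN_S(a)^2=\sum_{i,j\in S}u_{\max\{i,j\}}$. Define $K(\varnothing)=0$ and

$$K(S)=C(S)+\min_{j\in S}K(S\setminus j),\qquad c_i(S)=K(S\setminus i)-\min_{j\in S}K(S\setminus j).$$

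Thus $K(S)$ is the least total holding cost of using up $S$, and $c_i(S)$ is the loss from using $i$ first. We claim that the following hold for $S=R_M(s)$ and $i\in S$.

(a) If $S\setminus i$ is regular then $c_i(S)=0$. Otherwise $c_i(S)\ge\frac14$.

(b) If $i$ belongs to a pair $j>b$, then $c_i(S)$ does not depend on $s$ and can be computed in polynomial time.

(c) If $i$ is the kept worker of a pair $j\le b$, then

$$c_i(S)=\frac12\sum_{r=j}^b\omega_{2r}(M-r)+\delta\sum_{r=j+1}^bd_r(M-r+1)(1-s_r). \tag{6}$$

Call the $a$th term of the first sum in (5) *row* $a$. It is a nondecreasing function of $|N_S(a)-a/2|$.

For a regular set of size $M$ and $a\le2b$, the count $N_S(a)$ is a nearest integer to $a/2$. For $a>2b$ and $M\le k$, it equals $M<a/2$, the largest count possible at this size. For $a>2b$ and $M>k$, it equals $a-b>a/2$, the smallest count possible. Hence regular sets minimize every row among sets of their size. For even $a$ the best count is unique, and the counts at even $a$ determine how many workers each pair contributes. A nonregular set therefore loses at least $\frac14$ in some even row. Since every nonempty regular set has a regular subset with one element fewer, (a) follows.

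Now let $T=S\setminus i$. If $|T|>k$, let $E$ consist of the even-numbered workers of the last $|T|-k$ pairs contained in $T$. Otherwise let $E=\varnothing$. Put $T'=T\setminus E$. If $M\le k$, then $T'$ has at most one worker from each pair. If $M>k$, it has exactly one from each pair, except that in case (c) it misses pair $j$ and contains pair $b+1$. In all cases $N_{T'}(a)\le\lceil a/2\rceil$ for every $a$, and $|N_{T'}(a)-a/2|\le\frac12$ whenever $E\cap\{1,\dots,a\}\ne\varnothing$.

Use the workers of $E$ in increasing order, and then those of $T'$ in decreasing order. The count in row $a$ falls by one in each period until it reaches $N_{T'}(a)$. Thereafter it equals $\min\{N_{T'}(a),M'\}$ when $M'$ workers remain. By the two properties of $T'$, this count is always as close to $a/2$ as is possible for a subset of $T$ of the current size. So this order minimizes all rows simultaneously and attains $K(T)$.

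It follows that, for given $|T|$, the contribution of row $a$ to $K(T)$ depends only on $N_T(a)$. For odd $a$, it is the same for the two counts $(a\pm1)/2$. In case (b), the counts with $a\le2b$ are nearest integers to $a/2$ and the others do not depend on $s$. This proves (b).

In case (c), compare $T$ with $R_{M-1}(s)$. Outside $i\le a\le2b$, their counts are equal or are both nearest integers to $a/2$. For $i\le a\le2b$, the count when $M'\le M-1$ workers remain is $\min\{N_S(a)-1,M'\}$, as against $\min\{N_S(a),M'\}$ in the regular schedule. Therefore

$$c_i(S)=\frac12\sum_{a=i}^{2b}\omega_a\big(M-N_S(a)\big)\big(a+1-2N_S(a)\big).$$

The product of the last two factors is $M-r$ for $a=2r$, and $(M-r+1)(1-s_r)$ for $a=2r-1$. The term $a=2j-1$ occurs only when $s_j=1$, and then it vanishes. This proves (6).

*Step 2: the instance and its expansion.* Let $\eta>0$ be small. Worker $i$ is *high* with probability $\eta u_i$, and

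$$p(i)=\frac{1+\eta\lambda_i+\eta^2\ell_i}{\eta u_i}\ \text{ if $i$ is high},\qquad p(i)=\eta^2e_i\ \text{ otherwise}.$$

With probability $\frac12$ the task has value 2. Otherwise it has value $\eta^2Y$. The numbers $\ell_i,e_i$ and the random variable $Y\ge0$ are chosen in Step 4. They are all $O(1)$, and $\ell_i=0$ for $i>2k_0$.

If $u_i=u_{i+1}$, the two workers have the same high value. Otherwise $u_i-u_{i+1}\ge2\delta$. So the high values are nondecreasing in $i$ once $\eta/\delta$ is below a suitable inverse polynomial.

Let $S$ be any set of size $M\ge1$, and let $H$ be its set of high workers. By (5),

$$\begin{aligned}
f(S)&:=\mathbb E\Big[\max_{i\in H}p(i);\,H\neq\varnothing\Big]=\sum_{i\in S}(1+\eta\lambda_i+\eta^2\ell_i)\prod_{j\in S,\ j>i}(1-\eta u_j)\\
&=M-\eta C(S)+\eta^2\big(\ell(S)+A(S)\big)+O(\eta^3),
\end{aligned}$$

where $A(S)=\sum_{i<j<l}u_ju_l-\sum_{i<j}\lambda_iu_j$, with all indices in $S$. Define $W$ by

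$$V(S)=\binom{M+1}2-\eta K(S)+\eta^2W(S). \tag{7}$$

Writing $c_i=c_i(S)$, equation (2) becomes

$$\eta^2W(S)=\mathbb E[Z]-M+\eta C(S),\qquad Z=\max_{i\in S}\{Xp(i)-\eta c_i+\eta^2y_i\}, \tag{8}$$

with $y_i=W(S\setminus i)$. We evaluate $\mathbb E[Z]$ for arbitrary $y_i=O(1)$. Note that $\min_ic_i=0$, that $\mathbb P(H=\{i\})=\eta u_i+O(\eta^2)$, and that $\mathbb P(|H|\ge2)=O(\eta^2)$.

If $X=2$ and $H\ne\varnothing$, then $Z=2\max_{i\in H}p(i)+O(\eta)$. If in addition $H=\{i\}$, then $Z=2p(i)-\eta c_i+O(\eta^2)$. These outcomes contribute

$$f(S)-\tfrac12\eta^2\sum_{i\in S}u_ic_i+O(\eta^3).$$

If $X=\eta^2Y$ and $H\ne\varnothing$, then $Z=O(\eta)$. If in addition $H=\{i\}$, then $Z=\eta(Y/u_i-c_i)^++O(\eta^2)$. These outcomes contribute

$$\tfrac12\eta^2\sum_{i\in S}\mathbb E[(Y-u_ic_i)^+]+O(\eta^3).$$

If $H=\varnothing$, then $Z=O(\eta^2)$.

Taking $y_i=0$ gives $\mathbb E[Z]-M+\eta C(S)=O(\eta^2)$. Hence (8) implies $|W(S)|\le\max_i|W(S\setminus i)|+O(1)$, and so $W=O(1)$ on all sets. We may therefore take $y_i=W(S\setminus i)$.

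If $S$ is regular and $H=\varnothing$, then by (a) the maximum in (8) is attained with $S\setminus i$ regular, provided $\eta$ is small. Also $X=1+\varepsilon+O(\eta^2)$, where $\varepsilon$ is a fair sign. With $\Phi(\theta)=\mathbb E[(Y-\theta)^+]-\theta$, we obtain for regular $S$

$$W(S)=\ell(S)+A(S)+\frac12\sum_{i\in S}\Phi(u_ic_i(S))+\mathbb E\Big[\max_{i:\ S\setminus i\text{ regular}}\{(1+\varepsilon)e_i+W(S\setminus i)\}\Big]+O(\eta).$$

We take $\ell_{2r}=-\ell_{2r-1}$ and $e_{2r}=-e_{2r-1}$, and unroll this recursion. The errors add. Pair $r$ earns $(1+\varepsilon_r)e_{2r}s_r$ in period $r$ and, in expectation, $-e_{2r}s_r$ in period $n+1-r$. Thus $W(\{1,\dots,n\})$ is within $O(\eta)$ of the value of the following problem. For $r=1,\dots,k$, observe a fair sign $\varepsilon_r$ and then choose $s_r$, so as to maximize the expectation of

$$\Psi(s)+\sum_{r}(n+1-2r)\ell_{2r-1}s_r+\sum_re_{2r}\varepsilon_rs_r, \tag{9}$$

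where

$$\Psi(s)=\sum_{M=1}^n\Big(A(R_M(s))+\frac12\sum_{i\in R_M(s)}\Phi\big(u_ic_i(R_M(s))\big)\Big).$$

*Step 3: placing task values at the thresholds.* Write $F\simeq F'$ if $F(s)-F'(s)$ equals an affine function of $s_1,\dots,s_{k_0}$ plus $O(\delta^2)$, where the coefficients are $O(1)$ and computable in polynomial time.

Within pair $r$, the values of $u$ differ by $2\delta d_r$ and those of $\lambda$ by $2(r-1)\delta d_r$. Expanding the products therefore gives $A(R_M(s))\simeq0$.

By (b) and (c), the threshold $u_ic_i(R_M(s))$ can depend on $s$ only when $i$ is the kept worker of a pair $j\le\min\{k_0,b\}$. Denote this threshold by $\theta_{j,M}(s)$, and put

$$g_{j,M}=\frac12\sum_{r=j}^b(M-r).$$

Since $u_i=U-j+\delta d_js_j$, equation (6) gives

$$\theta_{j,M}(s)=\bar\theta_{j,M}+\delta L_{j,M}(s)+O(\delta^2),$$

$$L_{j,M}(s)=g_{j,M}d_js_j-(U-j)\sum_{r=j+1}^bd_r(M-r+1)s_r. \tag{10}$$

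Here $\bar\theta_{j,M}$ is $U-j$ times the right-hand side of (6) with every $s_r$ replaced by 0. In particular, $\bar\theta_{j,M}=(U-j)g_{j,M}+O(\delta)$.

Fix $1\le j<M\le k_0$. We show that $(U-j')g_{j',M'}\ne(U-j)g_{j,M}$ for every other $(j',M')$ with $j'\le\min\{k_0,b(M')\}$. Put $\kappa=2g_{j,M}=\binom{M-j+1}2$ and $\kappa'=2g_{j',M'}$. These are integers, and $U>k_0(\kappa+1)$.

- If $\kappa'>\kappa$, then $(U-j')\kappa'\ge(U-k_0)(\kappa+1)>U\kappa$.
- If $\kappa'<\kappa$, then $(U-j')\kappa'\le U(\kappa-1)<(U-k_0)\kappa$.
- If $\kappa'=\kappa$, equality requires $j'=j$. For $j\le M'\le k$, the number $g_{j,M'}$ is strictly increasing in $M'$. For $M'>k$, we have $2g_{j,M'}\ge M'-j>k-k_0\ge\kappa$. Hence $M'=M$.

These distinct numbers are multiples of $\frac12$. So, for small $\delta$, the sign of $\bar\theta_{j,M}-\theta_{j',M'}(s)$ does not depend on $s$, and the positive part of this difference is $\simeq0$. For the matching threshold,

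$$(\bar\theta_{j,M}-\theta_{j,M}(s))^+\simeq\tfrac12\delta|L_{j,M}(s)|.$$

Given weights $w_{j,M}\ge0$ for $1\le j<M\le k_0$, with sum $\bar w>0$, let $Y=\bar\theta_{j,M}$ with probability $w_{j,M}/\bar w$. We have shown that

$$\Psi(s)\simeq\frac{\delta}{4\bar w}\tilde Q(s),\qquad\tilde Q(s)=\sum_{j<M\le k_0}w_{j,M}|L_{j,M}(s)|. \tag{11}$$

*Step 4: encoding the game.* Pairs $3\alpha-2$, $3\alpha-1$, and $3\alpha$ form *block* $\alpha$. Call $s$ *consistent* if, for each $\alpha\le m$, the signs in block $\alpha$ have the form $(z_\alpha,-z_\alpha,z_\alpha)$. For consistent $s$, a block lying entirely in $\{j+1,\dots,M\}$ contributes nothing to the sum in (10), because the weights $(1,-2,1)$ annihilate affine sequences. We use the identity

$$|yz+y'z'|=\max\{|y|,|y'|\}+\operatorname{sgn}(yy')\min\{|y|,|y'|\}\,zz',\qquad z,z'\in\{-1,1\}.$$

Let $\alpha<\beta$ and $M=3\beta-2$. If $J_{\alpha\beta}<0$, take $j=3\alpha$. For consistent $s$,

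$$|L_{j,M}|=|g_{j,M}z_\alpha-(U-j)z_\beta|=\text{const}-g_{j,M}z_\alpha z_\beta,$$

and we put $w_{j,M}=|J_{\alpha\beta}|/g_{j,M}$. If $J_{\alpha\beta}>0$, take $j=3\alpha-1$. For consistent $s$,

$$|L_{j,M}|=\big|\big(2g_{j,M}+(U-j)(M-j)\big)z_\alpha+(U-j)z_\beta\big|=\text{const}+(U-j)z_\alpha z_\beta,$$

and we put $w_{j,M}=J_{\alpha\beta}/(U-j)$. The terms of $\tilde Q$ chosen so far sum to $\text{const}+Q(z)$ for consistent $s$. For every $s$, their sum lies in $[0,B]$ for some computable positive integer $B=O(1)$.

Whenever $j$ and $j+1$ lie in the same block, put $w_{j,j+1}=2B/d_j$. Since $L_{j,j+1}=\frac12d_js_j-(U-j)d_{j+1}s_{j+1}$, this term of $\tilde Q$ equals $\text{const}-Bs_js_{j+1}$. Set all other weights to zero. Every inconsistent vector now has a smaller value of $\tilde Q$ than every consistent vector.

Consider the sign game with payoff $\tilde Q$ in which the coin tosses are the signs $s_{3\alpha-2}$ with $\alpha\in\mathcal N$. The player can always maintain consistency, and it is optimal to do so. The value of this game is therefore a computable constant plus $\operatorname{val}$.

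Choose the $\ell_{2r-1}$ so that the second term of (9) cancels the linear part of the affine function in (11). Put $e_{2r}=1$ if $r=3\alpha-2$ with $\alpha\in\mathcal N$, and $e_{2r}=0$ otherwise. For small $\delta$ we have $|\delta\tilde Q/(4\bar w)|\le1$, so (3) applies with $\sigma=1$. Hence

$$W(\{1,\dots,n\})=\text{const}+\frac\delta{4\bar w}\operatorname{val}+O(\delta^2)+O(\eta),$$

with a constant computable in polynomial time.

The number $\bar w$ is $O(1)$ and does not depend on $\delta$ or $\eta$. Choose first $\delta$ and then $\eta$ to be sufficiently small inverse polynomials. Since $K(\{1,\dots,n\})$ is the cost of any regular schedule, (7) now gives (4) with $\gamma=\eta^2\delta/(4\bar w)$. Lemma 2 completes the proof. □

**Remark 1.** If $\mathcal N=\varnothing$, every low rate in the construction is zero, and only scaling is needed in Lemma 2. Take $J_{jl}=-1$ on the edges of a graph and $J_{jl}=0$ elsewhere. Then $\operatorname{val}$ determines the size of a maximum cut, which is NP-hard to compute [7]. Thus the problem is strongly NP-hard even when each worker has a fixed rate that drops to zero with a worker-specific probability in each period.

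### 2.3. Model B

In Theorem 1 the payoff of the game is stored in the task distribution. The next theorem shows that, with a third value for each rate, the tasks need not be random at all.

**Theorem 2.** *Model B is hard. In particular, deciding whether $V^*\ge v$ in model B is PSPACE-complete, even if the values and probabilities are written in unary.*

*Proof.* Fix a game from Lemma 1. Put $\sigma=1+\sum_{j<l}|J_{jl}|$ and $U=50m^3$.

*Step 1: a quadratic holding cost.* Each worker $i$ will have two *marks* $x_i,x_i'\in[1,U]$, a number $h_i=O(1)$, and an *ordinary rate* $\xi(i)$ with $|\xi(i)|\le2\sigma$. For each of the two marks $y$, let $B_i$ take the value $1/(\eta^2y)$ with probability $\frac12\eta y(1+\eta h_i)$, adding the probabilities if the marks coincide. Otherwise let $B_i=0$. The variables $B_i$ and $\xi(i)$ are independent. Set $p(i)=B_i$ if $B_i>0$, and $p(i)=\xi(i)$ otherwise.

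In $L^2[0,U]$, let $\phi_i=\frac12(\mathbf 1_{[0,x_i]}+\mathbf 1_{[0,x_i']})$. For distinct $i,j,l$, direct calculation gives

$$\mathbb E[B_i]=\frac1\eta+h_i,\qquad\mathbb E[B_i\wedge B_j]=\langle\phi_i,\phi_j\rangle+O(\eta),\qquad\mathbb E[B_i\wedge B_j\wedge B_l]=O(\eta).$$

Apply the Bonferroni inequalities to the events $\{B_i>y\}$ and integrate over $y$. This yields

$$\mathbb E\Big[\max_{i\in S}B_i\Big]=\frac{|S|}\eta-\Gamma(S)+O(\eta),\qquad\Gamma(S)=\sum_{\substack{i,j\in S\\ i<j}}\langle\phi_i,\phi_j\rangle-h(S).$$

Define an auxiliary problem by $W(\varnothing)=0$ and

$$W(S)=-\Gamma(S)+\mathbb E\Big[\max_{i\in S}\{\xi(i)+W(S\setminus i)\}\Big].$$

Then $W=O(1)$. The difference

$$\max_{i\in S}\{p(i)+W(S\setminus i)\}-\max_{i\in S}B_i-\max_{i\in S}\{\xi(i)+W(S\setminus i)\}$$

is always $O(1)$. It vanishes when all the $B_i$ are zero, which has probability $1-O(\eta)$. Induction in (2) therefore gives

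$$V^*=\frac1\eta\binom{n+1}2+W(\{1,\dots,n\})+O(\eta). \tag{12}$$

*Step 2: forcing the schedule.* There are $n_0$ *fillers*, which have marks $1$ and $U$. Denote their common function by $\phi_0$. There is also one pair of workers for each $(j,l)$ with $1\le j\le l\le m$. Thus there are $k=m(m+1)/2$ pairs and $n=2k+n_0$ workers. We take

$$P=2k^3U+16k^2m\sigma,\qquad n_0=P+8m\sigma+1.$$

Let $y_j=U-6(2m^2j+j^2)$ and $I_j=[y_j,\,y_j+8\sigma/n_0]$. These intervals are disjoint and have length at most 1. Each worker of pair $(j,l)$ will have one mark in $I_j$ and one in $I_l$.

The sum $y_j+y_l$ determines $j+l$ and $j^2+l^2$, and hence determines $(j,l)$. Distinct sums differ by at least 6. Number the pairs $1,\dots,k$ in decreasing order of these sums. For $j<l$, the pairs $(j,j)$, $(j,l)$, and $(l,l)$ then occur in that order.

Define

$$\psi_i=\phi_i-\phi_0,\qquad\bar\psi=\frac12\sum_{i=1}^n\psi_i,\qquad a_i=\langle\phi_0,\psi_i\rangle=\frac{x_i+x_i'-1-U}4.$$

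If $i$ belongs to a pair, and $i'$ belongs to a later pair or is a filler, then $a_i\ge a_{i'}+1$. Choose

$$h_i=\tfrac12na_i+\langle\psi_i,\bar\psi\rangle-\tfrac12\|\phi_i\|^2.$$

Expanding the squares shows that $\Gamma(S)$ equals $(|S|-n/2)a(S)+\frac12\|\psi(S)-\bar\psi\|^2$ plus a function of $|S|$ alone.

Suppose that worker $i$ is used in period $\tau_i$, and let $S_t=\{i:\tau_i\ge t\}$. Summing over the periods gives

$$\sum_{t=1}^n\Gamma(S_t)=\text{const}+\frac{\Sigma_1+\Sigma_2}2,$$

$$\Sigma_1=\sum_ia_i\tau_i(n+1-\tau_i),\qquad\Sigma_2=\sum_{t=1}^n\|\psi(S_t)-\bar\psi\|^2.$$

Call the schedule *regular* if pair $r$ is used in periods $r$ and $n+1-r$, for every $r\le k$. All regular schedules have the same $\Sigma_1$. In a nonregular schedule, take the first $r$ for which the condition fails. Some worker of pair $r$ is used strictly between periods $r$ and $n+1-r$, and one of these two periods is occupied by a filler or a worker of a later pair. Exchanging the two workers lowers $\Sigma_1$ by at least $n-2r\ge n_0$. Repeated exchanges lead to a regular schedule. So $\Sigma_1$ is larger by at least $n_0$ on every nonregular schedule.

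Denote the workers of pair $r$ by $r^+$ and $r^-$. In a regular schedule, put $s_r=1$ if $r^+$ is used last, and $s_r=-1$ otherwise. Let

$$\Delta_r=\tfrac12(\psi_{r^+}-\psi_{r^-}),\qquad\chi_r=\tfrac12(\psi_{r^+}+\psi_{r^-}).$$

Pair $r$ contributes to $\psi(S_t)-\bar\psi$ the function $\chi_r$ if $t\le r$, the function $s_r\Delta_r$ if $r<t\le n+1-r$, and $-\chi_r$ afterwards. These functions are bounded by 1 in absolute value, and the $\Delta_r$ vanish outside $\bigcup_jI_j$. Hence, for regular schedules,

$$\Sigma_2\le2k\cdot k^2U+(n_0+1)k^2\,\frac{8m\sigma}{n_0}\le P.$$

For each $j\in\mathcal N$, give worker $(j,j)^-$ the ordinary rate $2\sigma\varepsilon$, where $\varepsilon$ is a fair sign. All other ordinary rates are zero. The ordinary rates collected total at most $2m\sigma$ in absolute value, and $\Sigma_2\ge0$ always. Since $n_0>P+8m\sigma$, every outcome of the auxiliary problem with a nonregular schedule is worse than every outcome with a regular one. Its optimal policy therefore uses only regular schedules.

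*Step 3: encoding the game.* For $2\le t\le n$, the functions $\psi(S_t)-\bar\psi$ and $\psi(S_{n+2-t})-\bar\psi$ have the same $\Delta$-terms and opposite $\chi$-terms. For $t=1$ there are no $\Delta$-terms. The cross terms in $\Sigma_2$ therefore cancel, and

$$-\tfrac12\Sigma_2=\text{const}-\sum_{r<r'}(n+1-2r')\langle\Delta_r,\Delta_{r'}\rangle s_rs_{r'}. \tag{13}$$

Put both marks of $(j,j)^+$ at the right end of $I_j$, and both marks of $(j,j)^-$ at the left end. Then $\Delta_{(j,j)}=\frac12\mathbf 1_{I_j}$.

For $j<l$, choose intervals $I_{jl}\subseteq I_j$ and $I_{lj}\subseteq I_l$, all with disjoint interiors. From each of these two intervals, give one endpoint to $(j,l)^+$ and the other to $(j,l)^-$. Then

$$\Delta_{(j,l)}=\tfrac14(\pm\mathbf 1_{I_{jl}}\pm\mathbf 1_{I_{lj}}),$$

and both signs can be chosen freely. The only nonzero inner products in (13) are those of $\Delta_{(j,l)}$ with $\Delta_{(j,j)}$ and $\Delta_{(l,l)}$. They equal $\pm|I_{jl}|/8$ and $\pm|I_{lj}|/8$.

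Give each of the two intervals the length $8|J_{jl}|/(n+1-2r')$, where $r'$ is the number of the later pair in the corresponding inner product. The intervals fit, because $n+1-2r'>n_0$. Writing $z_j=s_{(j,j)}$ and choosing the signs suitably, we obtain

$$-\tfrac12\Sigma_2=\text{const}+\sum_{j<l}s_{(j,l)}\big(|J_{jl}|z_j+J_{jl}z_l\big).$$

Each summand is at most $|J_{jl}|+J_{jl}z_jz_l$, with equality if $s_{(j,l)}=z_j$. This choice is available, since $(j,j)$ precedes $(j,l)$.

For $j\in\mathcal N$, the decision maker sees $\varepsilon$ before choosing $z_j$, and collects the ordinary rate $\sigma\varepsilon(1+z_j)$ in that period. The term $\sigma\varepsilon$ has mean zero, as does the ordinary rate collected when the other worker of the pair is used. By (3),

$$W(\{1,\dots,n\})=\text{const}+\operatorname{val},$$

with a constant computable in polynomial time. For a sufficiently small inverse polynomial $\eta$, equation (12) gives (4) with $\gamma=1$.

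A worker with two ordinary values has equal marks, and hence one high value. Every other worker has one ordinary value and at most two high values. So the instance belongs to model B, and Lemma 2 applies. □

In online matching the decision maker may also reject a task without using a worker. This option does not make the problem easier.

**Corollary 1.** *Consider online weighted bipartite matching with i.i.d. arrivals, where the edge weights are mutually independent and are specified by one distribution with at most three atoms for each offline vertex. Computing the optimal online value is hard in the sense defined above.*

*Proof.* Take the instances of Theorem 2, add $n$ to every rate, and use the results as weights. A rejection when $M\le n$ tasks remain leads to a further reward of at most $(M-1)(n+1)<Mn$. Accepting all remaining tasks yields at least $Mn$. So rejection is never optimal, and the optimal value is $n^2+V^*$. Finally, divide the weights by the least power of two exceeding $n$. □

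### 2.4. Assignment policies

The inverse-polynomial gap lets us pass from values to policies. Say that a Boolean circuit *represents* a policy if it maps the observations made so far to the worker chosen. A table of polynomially many breakpoints of polynomial length, consulted by any polynomial-time rule, gives a circuit of polynomial size. The policy based on (1) is an example.

**Corollary 2.** *Consider instances of model A, or of model B, whose values and probabilities are multiples of $1/D$.*

(i) *Unless $\mathrm P=\mathrm{PSPACE}$, there is no fully polynomial-time approximation scheme for $V^*$.*

(ii) *Suppose that, for every instance and every $\epsilon\in(0,1)$, some policy with expected reward at least $V^*-\epsilon$ is represented by a circuit of size bounded by a fixed polynomial in $n$, $D$, and $1/\epsilon$. Then $\mathrm{PSPACE}=\mathrm{MA}$, and the polynomial hierarchy collapses.*

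*Proof.* Since $V^*\le n$, a relative error of $1/(2nD)$ separates the two cases in the definition of hardness. This proves (i).

For (ii), let $\mathcal L$ be in PSPACE, and construct the instance corresponding to a word $x$. A prover supplies a circuit of the size allowed for $\epsilon=1/(2D)$. The verifier runs it as a policy, replacing any illegal choice by the first unused worker. The total reward lies in $[0,n]$, so polynomially many simulations estimate its mean to within $1/(4D)$ with probability at least $\frac23$. The verifier accepts if the estimate is at least $v$.

If $x\in\mathcal L$, some circuit has expected reward at least $v+1/(2D)$. Otherwise every circuit has expected reward at most $v-1/D$. This is a Merlin–Arthur protocol for $\mathcal L$, and MA lies in the second level of the polynomial hierarchy [2]. □

**Remark 2.** The rates in [3] have densities. Replacing each atom of each $F_i$ by a uniform distribution on an adjoining interval of length $1/(2nD)$ changes $V^*$ by at most $1/(2D)$, by (2). The PSPACE-hardness results therefore also hold for piecewise constant densities.

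## 3. Conclusion

We have determined the complexity of the SSAP with independently redrawn, worker-specific success rates. For general task distributions, it is solvable in polynomial time with one possible rate per worker and PSPACE-complete with two. For constant task values, it is PSPACE-complete with three. This explains why the small cases of model III solved in [3] do not extend to a general pattern: unless the polynomial hierarchy collapses, no optimal rule of polynomial size exists.

Several questions remain. The task distribution in Theorem 1 has a growing number of atoms, and we do not know the complexity of two-point rates with a fixed task distribution, in particular with constant tasks. When all low rates are zero we have proved only strong NP-hardness. It would also be of interest to find conditions on the $F_i$, weaker than equality or degeneracy, under which an exact rule of polynomial size does exist.
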